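# Tuning Clipped Q-Learning: Which Thresholds Are Worth Using?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the Bellman backup at a threshold λ yields a policy that is robust to an adversary who pays λ per unit of total variation (TV). We ask which thresholds are worth using when the adversary instead has a *budget* on its expected total perturbation. Varying λ can produce exponentially many policies, even with three states. Nevertheless, with a fail state, Θ(SH) policies are necessary in the worst case, and sufficient, to be exactly optimal for every budget. Their thresholds are Gittins-type indices. In discounted problems no fail state is needed, and the answer is Θ(S²). In both cases the policies can be computed in polynomial time. For discounted problems with a fail state, they can be learned without any threshold parameter, by clipping at the current value of an anchor state. Episodic problems without a fail state behave differently: with three states and two actions, exponentially many policies can be necessary, and tuning the threshold exactly is NP-hard.

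## 1. Introduction

Clipped Q-Learning (Liu & Xu, 2026) replaces the Q-learning target by

$$r+\min\Big\{\max_{a'}Q(s',a'),\ \lambda\Big\}.$$

In the presence of a fail state, this target solves a regularized robust Markov decision process (RRMDP), in which an adversary may alter the dynamics at price λ per unit of TV distance. Liu and Xu bound the regret for a given λ. Their experiments show that performance is sensitive to λ, and they leave principled tuning to future work.

A practitioner is more likely to know how much the dynamics may change than what price an adversary pays. We therefore let the adversary overwrite at most $B$ transitions in expectation, wherever it likes. This constraint couples all states and steps, and the RRMDP objective is its Lagrangian. Every budget is served optimally by some threshold, but the objective that selects the threshold is not concave and can have exponentially many pieces. This raises the question of this paper:

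*How many thresholds are needed to serve every budget, and can they be found?*

Call a set of policies a *menu* if it contains an exactly optimal policy for every budget. With $S$ states and horizon $H$, the answer is as follows.

| Setting | Worst-case size of a smallest menu | Exact tuning |
|---|---|---|
| Episodic, with a fail state | $\Theta(SH)$ | polynomial time |
| Discounted, no assumption | $\Theta(S^2)$ | polynomial time |
| Episodic, no assumption | $2^{\Omega(H)}$, already for $S=3$ | NP-hard, already for $S=3$ |

Our contributions are the following.

- **An index theorem.** With a fail state, it suffices to use thresholds at which some state's value equals the threshold itself (Theorem 4.2). For discounted problems, this gives a variant of Clipped Q-Learning with no threshold to tune (Theorem 4.3).
- **Discounting replaces the fail state.** Every discounted MDP has a menu of at most $1+S(S-1)/2$ policies. It is computable in polynomial time, even when the discount factor is written in binary (Theorem 4.4).
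- **A computational role for the fail state.** Liu and Xu justify the fail state by statistical lower bounds. We show that episodic tuning is intractable without it even when the model is known (Theorems 4.5 and 4.6).

**Notations.** We write $[n]=\{1,\dots,n\}$, $[V]_c=\min\{V,c\}$ and $D_{\rm TV}(\mu\|\mu')=\frac12\|\mu-\mu'\|_1$. The expectation of $V$ under $P_h^0(\cdot|s,a)$ is $\mathbb P_h^0V(s,a)$. A *kink* of a piecewise linear function is a point where its slope changes. Complexity statements assume rational input, with all $H$ kernels listed in the episodic case.

## 2. Related Work

**Regularized robust MDPs.** RRMDPs have been studied for a given regularizer by Yang et al. (2023), Panaganti et al. (2024), Tang et al. (2025) and He et al. (2025). The clipping formula is due to Tang et al. (2025) and Liu & Xu (2026). A similar truncation appears in span-constrained planning (Fruit et al., 2018). To our knowledge, neither the number of useful regularizers nor the complexity of selecting one has been determined.

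**Budgeted adversaries.** The passage between penalties and budgets is classical for relative entropy (Petersen et al., 2000; Hansen & Sargent, 2008), and Proposition 3.3 is its TV counterpart. Mannor et al. (2012) impose a budget along every trajectory. They add the remaining budget to the state and discretize it when deviations are fractional or discounted. Closest to our criterion, Grover et al. (2026) count the expected number of disturbed actions and reduce policy synthesis to stochastic shortest path games. For general non-rectangular uncertainty sets, even policy evaluation is hard (Wiesemann et al., 2013). Our hardness has a different source, since backward induction solves the problem for each fixed λ.

**Indices and regularization paths.** Our indices are modeled on the retirement form of the Gittins index (Whittle, 1980), except that an opponent decides when to stop. Algorithm 1 is inspired by the restart formulation of Katehakis & Veinott (1987) and its Q-learning version (Duff, 1995). Exponentially long regularization paths are known for the Lasso (Mairal & Yu, 2012). Our exponential constructions borrow repeated folding from Telgarsky (2016) and the sawtooth expansion of a parabola from Yarotsky (2017).

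## 3. Preliminary

Consider an MDP with $S$ states, $A$ actions, rewards in $[0,1]$, nominal kernel $P^0$ and initial state $s_1$. We treat two settings together.

- In the *episodic* setting, $H$ is finite, $\gamma=1$ and $L:=H$. Rewards and kernels may depend on the step $h$.
- In the *discounted* setting, $H=\infty$, $\gamma\in(0,1)$ and $L:=1/(1-\gamma)$. Rewards, nominal kernels and value functions do not depend on $h$.

Policies π may be randomized and history dependent. A test environment $P$ chooses the law of the next state as a function of the history, including the current action. Define the return and the perturbation cost by

$$J(\pi,P)=\mathbb E^{\pi,P}\sum_{h=1}^H\gamma^{h-1}r_h(s_h,a_h),$$

$$C(\pi,P)=\mathbb E^{\pi,P}\sum_{1\le h<H}\gamma^{h}D_{\rm TV}\big(P_h(\cdot|\text{history})\,\|\,P^0_h(\cdot|s_h,a_h)\big).$$

Under a maximal coupling at each step, $C$ is the expected discounted number of overwritten transitions. The regularized values are

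$$v^\pi(\lambda)=\inf_P\{J(\pi,P)+\lambda C(\pi,P)\},\qquad v(\lambda)=\sup_\pi v^\pi(\lambda).$$

We call π *λ-optimal* if $v^\pi(\lambda)=v(\lambda)$. The robust Bellman equations are

$$Q_h^\lambda=r_h+\gamma\,\mathbb P^0_h\big[V^\lambda_{h+1}\big]_{\lambda+\min_sV^\lambda_{h+1}(s)},\qquad V_h^\lambda(s)=\max_aQ^\lambda_h(s,a).\tag{3.1}$$

They have a unique solution, by backward induction from $V_{H+1}^\lambda=0$ or by contraction. Let $\pi_\lambda$ be any deterministic Markov policy that is greedy for $Q^\lambda$, taken stationary in the discounted setting.

**Definition 3.1.** An *attack* σ specifies, for each step $h\ge2$, a set of states $X_h$ and a target $z_h\notin X_h$. In the discounted setting these do not depend on $h$. Its environment $P^\sigma$ draws $s_h$ from the nominal kernel and replaces it by $z_h$ if it lies in $X_h$. The *null* attack has all $X_h$ empty.

An attack is *tight at λ* if each $z_h$ minimizes $V_h^\lambda$, and $V_h^\lambda-V_h^\lambda(z_h)$ is at least λ on $X_h$ and at most λ elsewhere.

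Every λ has a tight attack. The best response to an attack has value

$$G_\sigma(\lambda)=\sup_\pi\{J(\pi,P^\sigma)+\lambda C(\pi,P^\sigma)\}.$$

This is the optimal value of an ordinary MDP. It is **convex** in λ, being a supremum of affine functions.

**Proposition 3.2.** *Let $\lambda\ge0$.*

*(a) We have $v(\lambda)=V_1^\lambda(s_1)$, and $\pi_\lambda$ is λ-optimal.*

*(b) Every attack satisfies $v(\lambda)\le G_\sigma(\lambda)$, with equality if σ is tight at λ.*

*(c) Against an attack that is tight at λ, a λ-optimal policy almost surely takes only actions that are greedy for $Q^\lambda$.*

This is the usual verification argument, extended to history-dependent play. The proofs for this section are in Appendix A.

### 3.1. What Should the Threshold Optimize?

For a budget $B\ge0$, let

$$W^\pi(B)=\inf\{J(\pi,P):C(\pi,P)\le B\},\qquad W(B)=\sup_\pi W^\pi(B).$$

We call π *optimal for budget $B$* if $W^\pi(B)=W(B)$. A *menu* contains such a policy for every $B\ge0$.

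**Proposition 3.3.** *For every $B\ge0$,*

$$W(B)=\max_{\lambda\ge0}\{v(\lambda)-\lambda B\}.\tag{3.2}$$

*A policy is optimal for budget $B$ if and only if it is λ-optimal for some maximizer λ. The smallest maximizer, denoted $\lambda(B)$, lies in $[0,L]$.*

Thus a well-tuned clipped policy needs no memory of the budget spent so far. The difficulty lies in the maximization over λ.

**Example 3.4.** In the treatment problem of Liu & Xu (2026), an aggressive action leads to reward 1 or 0 with equal probability, and a conservative action leads to reward 0.3. Here

$$v(\lambda)=\max\big\{\tfrac12\min\{\lambda,1\},\ \min\{\lambda,0.3\}\big\}.$$

For $0<B<1/2$, both 0.3 and 1 are local maximizers of (3.2), so local tuning can select the wrong treatment. The global optimum is $W(B)=\max\{0,\ 0.3(1-B),\ 0.5-B\}$, and the optimal treatment changes at $B=2/7$.

### 3.2. How Many Policies Does Clipping Produce?

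One could try to solve (3.2) by following all policy changes as λ varies. There can be too many, even when there is a *fail state*, meaning an absorbing state $s_f$ with zero reward.

**Proposition 3.5.** *For every $n\ge1$, there is an episodic MDP with a fail state, $S=3$, $A=2$ and $H=n+2$ with the following property. Any set containing a λ-optimal policy for every $\lambda\in[1/2,1]$ has at least $2^n$ elements.*

## 4. Algorithm Design and Main Results

Our upper bounds count the adversary's strategies instead of the agent's. As long as one attack remains tight, the objective in (3.2) is convex. It is then maximized at an endpoint, however often the agent's policy changes in between.

For a fixed clipping level $c\ge0$, let $U^c$ solve

$$U_h^c(s)=\max_a\big\{r_h(s,a)+\gamma\,\mathbb P_h^0[U^c_{h+1}]_c(s,a)\big\},\tag{4.1}$$

with $U^c_{H+1}=0$ in the episodic setting. A *node* is a pair $(h,s)$ with $2\le h\le H$ in the episodic setting, and a state in the discounted setting.

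**Definition 4.1.** The *clipping index* of a node ω is $\nu(\omega)=\min\{c\ge0:U^c(\omega)\le c\}$.

**Theorem 4.2** (Index theorem). *Suppose there is a fail state. For every budget, (3.2) has a maximizer in*

$$\Lambda=\{0\}\cup\{\nu(\omega):\omega\text{ is a node}\}.$$

*Hence $\{\pi_\lambda:\lambda\in\Lambda\}$ is a menu. It is computable in polynomial time. Its size is at most $(S-1)(H-1)+1$ in the episodic setting and at most $S$ in the discounted setting.*

*Conversely, for all $S\ge3$ and $H\ge2$, some episodic MDP with a fail state has no menu of size less than $(S-2)(H-1)$.*

The set Λ depends on neither the budget nor the initial state, and the bound on its size does not involve $A$.

In the discounted setting, $\nu(z)$ is the unique solution of $U^c(z)=c$. This suggests clipping at the current value estimate of a state $z$. The resulting backup is still a contraction, and it still has an unbiased one-sample estimator.

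> **Algorithm 1: Anchored Clipped Q-Learning**
>
> 1. For each anchor state $z$, initialize a table $\widehat Q^z=0$. Write $\widehat V^z(s)=\max_a\widehat Q^z(s,a)$.
> 2. On the $k$-th nominal transition $(s,a,r,s')$ from the pair $(s,a)$, update every table by
> $$\widehat Q^z(s,a)\leftarrow\big(1-\tfrac1k\big)\widehat Q^z(s,a)+\tfrac1k\Big(r+\gamma\min\{\widehat V^z(s'),\widehat V^z(z)\}\Big).$$
> 3. When given a budget $B$, choose $z$ maximizing $\widehat V^z(s_1)-B\,\widehat V^z(z)$. Return a greedy policy for $\widehat Q^z$.

**Theorem 4.3.** *Consider a discounted MDP with a fail state. Suppose that every state-action pair is sampled infinitely often, with resets allowed. Then, almost surely, $\widehat V^z(z)\to\nu(z)$ for all $z$, and for every $B$ the output of Algorithm 1 is exactly optimal for budget $B$ after finitely many updates.*

The budget can therefore be chosen after training.

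Without a fail state, the adversary's target can change with λ as well. We handle this by showing that each attack accounts for at most one value of $\lambda(B)$, even if it is tight on many disjoint intervals (Lemma B.3).

**Theorem 4.4** (Discounted problems). *Every discounted MDP has a menu of at most $1+S(S-1)/2$ deterministic stationary policies. This menu and the entire function $W$ are computable in time polynomial in the input length, with γ written in binary.*

*Conversely, for every $n\ge2$, some discounted MDP with $S=2n+2$ has no menu of size less than $n(n-1)$.*

These three theorems are proved in Appendices B.1–B.3.

### 4.1. Hardness of Episodic Tuning Without a Fail State

In a discounted problem, (3.1) clips at a single level. In an episodic problem without a fail state, each step has its own level, and these levels can interact.

**Theorem 4.5** (Hardness of tuning). *Given an episodic MDP and rationals $B$ and θ, deciding whether $W(B)\ge\theta$ is NP-complete. It remains so for $S=3$, $A=2$ and deterministic nominal transitions. In particular, finding a maximizer of (3.2) is NP-hard.*

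**Theorem 4.6** (Exponential menus). *For every $n\ge1$, some episodic MDP with $S=3$, $A=2$ and $H=3n+3$ has no menu of size less than $2^{n-1}$.*

The proofs are in Appendix B.4. Both results concern exact optimality. Since $v$ is nondecreasing, rounding a maximizer up to a multiple of $\varepsilon/B$ loses at most ε. Grid search therefore gives an ε-optimal policy in time polynomial in the input length and $1/\varepsilon$.

## 5. Conclusions

Clipping produces exponentially many policies, but few of them are needed against a budgeted adversary when there is a fail state or a discount factor. We determined their worst-case number up to constants and showed how to compute them. With neither feature, both conclusions fail on three states.

Several limitations remain. The budget holds in expectation under the deployed policy, so individual trajectories may exceed it. The lower bounds in Theorems 4.2 and 4.4 use a number of actions that grows with the instance. Theorem 4.3 is asymptotic and tabular, and we have not evaluated Algorithm 1 empirically.

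## A. Proof of Results in Section 3

### A.1. Proof of Proposition 3.2

Let $c=\lambda+\min_s V^\lambda_{h+1}(s)$. The function $[V^\lambda_{h+1}]_c$ is at most $V^\lambda_{h+1}$, and its range has length at most λ. Hence every next-state law μ satisfies

$$r_h(s,a)+\gamma\,\mathbb E_\mu V^\lambda_{h+1}+\gamma\lambda D_{\rm TV}\big(\mu\|P_h^0(\cdot|s,a)\big)\ge Q_h^\lambda(s,a).$$

Equality holds for a tight attack, whose TV distance is $P_h^0(X_{h+1}|s,a)$. Telescoping gives, for all π and $P$,

$$J(\pi,P)+\lambda C(\pi,P)\ge V_1^\lambda(s_1)-\mathbb E^{\pi,P}\sum_h\gamma^{h-1}\big(V_h^\lambda(s_h)-Q_h^\lambda(s_h,a_h)\big),\tag{A.1}$$

with equality when $P=P^\sigma$ and σ is tight.

The summands are nonnegative and vanish for $\pi_\lambda$. Thus $v^{\pi_\lambda}(\lambda)\ge V_1^\lambda(s_1)=G_\sigma(\lambda)$ for tight σ. By definition, $v\le G_\sigma$ for every σ, so (a) and (b) follow. For a λ-optimal policy and a tight attack, the expectation in (A.1) must vanish, which is (c). ∎

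We record three consequences.

1. Since $0\le C\le L$, the functions $v$ and $G_\sigma$ are nondecreasing and $L$-Lipschitz.
2. The function $v$ is constant on $[L,\infty)$, where clipping has no effect.
3. At each λ, $v$ agrees with one of the finitely many lines $J(\pi,P^\sigma)+\lambda C(\pi,P^\sigma)$, where π is deterministic and Markov (stationary, if discounted). So $v$ is piecewise linear. Its kinks are crossings of two such lines and have polynomial bit length.

### A.2. Proof of Proposition 3.3

Fix π. We first show that $W^\pi$ is convex. Choose one of two environments at random at the start of play. The resulting trajectory law is generated by a single environment, whose kernel is the posterior average of the two kernels given the history. Its return is the average of the two returns. By convexity of TV, its cost is at most the average of the two costs. Hence $W^\pi$ is convex.

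Next, let $\Phi_h\in[0,L]$ be the nominal return-to-go of π from the history at step $h$. Telescoping gives

$$J(\pi,P)-J(\pi,P^0)=\mathbb E^{\pi,P}\sum_{h<H}\gamma^h(P_h-P_h^0)\Phi_{h+1}\ge-L\,C(\pi,P).$$

Hence $W^\pi(B)\ge W^\pi(0)-LB$. Since $W^\pi$ is convex and nonincreasing, it has a subgradient $-\lambda\in[-L,0]$ at every $B\ge0$.

For every $\lambda\ge0$,

$$v^\pi(\lambda)=\inf_{B'\ge0}\{W^\pi(B')+\lambda B'\}\le W^\pi(B)+\lambda B,$$

with equality when $-\lambda$ is a subgradient at $B$. Thus $W^\pi(B)=\max_{\lambda\ge0}\{v^\pi(\lambda)-\lambda B\}$.

Taking the supremum over π gives (3.2). The maximum is attained in $[0,L]$ by consequences 1 and 2. Finally, π is optimal for budget $B$ exactly when some λ makes both inequalities in

$$v^\pi(\lambda)-\lambda B\le v(\lambda)-\lambda B\le W(B)$$

equalities. This is the stated characterization. ∎

The smallest maximizer $\lambda(B)$ is zero or a kink of $v$. Its bit length is therefore polynomial in the size of the MDP, uniformly in $B$.

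### A.3. Proof of Proposition 3.5

The states are $+,-,s_f$, the actions are $+,-$, and $s_1=+$. Unspecified rewards are zero.

- At step $H$, state $+$ pays 1.
- At step $H-1$, state $+$ moves to $+$ with probability $1/4$ and otherwise to $s_f$. State $-$ pays $3/16$ and moves to $s_f$.
- At step $H-1-i$, for $i\in[n]$, action $a$ in state $+$ leads to state $a$ with probability $3/4$ and otherwise to state $-a$. State $-$ pays $8^{-i}/16$ and moves uniformly to $\pm$.

Let $\lambda\in[1/2,1]$. All values before step $H$ are below $1/2$, so there is a tight attack with $X_h=\emptyset$ for $h<H$. Put $y_i=4^i\big(V^\lambda_{H-1-i}(+)-V^\lambda_{H-1-i}(-)\big)$. Equation (3.1) gives

$$y_0=\lambda/4-3/16,\qquad y_i=|y_{i-1}|-2^{-i}/16 .$$

As λ ranges over $[1/2,1]$, $y_0$ ranges over $[-1/16,1/16]$.

Given a policy, fix a history that stays at $+$ during steps $1,\dots,n$ and whose actions have positive probability under the policy. If the policy is λ-optimal, Proposition 3.2(c) says that these actions are weak signs of $y_{n-1},\dots,y_0$. By Lemma C.1(b), this confines λ to a $2^{-n}$ fraction of $[1/2,1]$. ∎

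## B. Proof of Results in Section 4

### B.1. Proof of Theorem 4.2

**Lemma B.1.** *For every node ω, we have $U^c(\omega)\ge c$ when $c\le\nu(\omega)$, and $U^c(\omega)\le c$ when $c\ge\nu(\omega)$. With a fail state, $V^\lambda=U^\lambda$.*

*In the discounted setting, $\nu(s)$ is the unique solution of $U^c(s)=c$. Moreover, $\ell(c):=c-\min_sU^c(s)$ is an increasing bijection from $[\min_s\nu(s),\infty)$ onto $[0,\infty)$, its inverse is $L$-Lipschitz, and $V^{\ell(c)}=U^c$.*

*Proof.* Induction along value iteration gives $U^c\le U^{c+\delta}\le U^c+\gamma\delta$ for $\delta\ge0$. So $U^c(\omega)-c$ is continuous and nonincreasing, and it is strictly decreasing if $\gamma<1$. It is nonnegative at $c=0$ and negative for $c>L$. This proves the claims about ν.

With a fail state, $\min_sU_h^c(s)=0$, so $U^\lambda$ solves (3.1).

In the discounted setting, ℓ is continuous, vanishes at $\min_s\nu(s)$, and increases at rate at least $1-\gamma$. Since $c=\ell(c)+\min_s U^c(s)$, the vector $U^c$ solves (3.1) with $\lambda=\ell(c)$. ∎

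**Lemma B.2.** *All indices, and $U^c$ for any rational $c\ge0$, are computable in polynomial time.*

*Proof.* For a set $X$ of nodes, modify (4.1) by replacing $[U^c(\omega')]_c$ with $c$ when $\omega'\in X$ and with the unclipped value otherwise. The solution $U^{c,X}$ is the optimal value of an ordinary MDP. By monotonicity, $U^{c,X}\ge U^c$. By Lemma B.1, equality holds if $\nu\ge c$ on $X$ and $\nu\le c$ off $X$.

The vector $U^{c,X}$ is the least solution of its Bellman inequalities, which are jointly linear in the values and $c$. Hence

$$\nu_X(\omega)=\min\{c\ge0:U^{c,X}(\omega)\le c\}$$

is the value of a linear program, taken as $\infty$ if infeasible. It satisfies $\nu_X\ge\nu$.

Start with $X$ equal to the set of all nodes. We maintain the invariant that no index outside $X$ exceeds an index inside $X$. Let $\omega^*$ have the smallest index in $X$. Then $U^{c,X}=U^c$ at $c=\nu(\omega^*)$, so $\nu_X(\omega^*)=\nu(\omega^*)$. Any minimizer ω of $\nu_X$ over $X$ therefore satisfies

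$$\nu(\omega^*)\le\nu(\omega)\le\nu_X(\omega)\le\nu(\omega^*).$$

Record its index, remove it from $X$, and repeat. Once the indices are known, computing $U^c=U^{c,\{\nu>c\}}$ takes one more linear program. ∎

**Upper bound.** Let $\lambda'<\lambda''$ be consecutive elements of Λ. By Lemma B.1, the attack that sends all nodes of index at least $\lambda''$ to $s_f$ is tight throughout $[\lambda',\lambda'']$. By Proposition 3.2(b), $v(\lambda)-\lambda B$ is convex on this interval, so it is maximized at an endpoint. On $[\max\Lambda,\infty)$ the null attack is tight, so $v$ is constant.

Hence Λ contains a maximizer for every $B$, and Proposition 3.3 gives the menu. Nodes at the fail state have index zero, which gives the size bounds. Lemma B.2 gives the running time.

**Lower bound.** Let $N=(S-2)(H-1)$ and $\lambda_k=k/N$ for $k\in[N]$. The states are $s_1,s_f,g_1,\dots,g_{S-2}$. State $s_1$ pays zero and moves uniformly over all states. Each $g_j$ pays a prize and moves to $s_f$. Assign the prizes $\lambda_1,\dots,\lambda_N$ to the $N$ nodes $(h,g_j)$, with prize 1 at $(2,g_1)$.

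The value of $s_1$ never exceeds λ, so clipping does not affect it. The regularized value is therefore $v_0(\lambda)=\sum_kp_k\min\{\lambda_k,\lambda\}$, with all $p_k>0$. It is concave and has a kink at every $\lambda_k$.

Now introduce $N$ actions, which matter only at step 1. Action $k$ pays $\varepsilon(1-\lambda_k^2/2)$ and shifts probability $\varepsilon\lambda_k$ from $s_f$ to $g_1$. Its Q-value is

$$v_0(\lambda)+\varepsilon\big(1+\lambda_k\min\{\lambda,1\}-\lambda_k^2/2\big).$$

At $\lambda=\lambda_k$, action $k$ is the only greedy action. The function $v-v_0$ is ε-Lipschitz. For small ε, Lemma C.2 gives a budget at which $\lambda_k$ is the unique maximizer of (3.2). By Propositions 3.3 and 3.2(c), every optimal policy for that budget starts with action $k$. A menu thus needs $N$ policies. ∎

### B.2. Proof of Theorem 4.3

The expected target for anchor $z$ is

$$(\mathcal T^zQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P^0(\cdot|s,a)}\min\Big\{\max_{a'}Q(s',a'),\ \max_{a'}Q(z,a')\Big\}.$$

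Maxima and minima are nonexpansive, so $\mathcal T^z$ is a γ-contraction in the sup norm. By Lemma B.1, $V^{\nu(z)}(z)=\nu(z)$, so the fixed point is $Q^{\nu(z)}$.

The tables remain in $[0,L]$, so the noise is a bounded martingale difference sequence. Lemma C.3 gives $\widehat Q^z\to Q^{\nu(z)}$ for all $z$, almost surely.

On this event, the score of anchor $z$ converges to $v(\nu(z))-B\nu(z)$ for every $B$. Since $\nu(s_f)=0$, Theorem 4.2 shows that the largest limit is $W(B)$. There are finitely many anchors and actions. Eventually, then, the chosen anchor has limit $W(B)$, and every greedy action for its table is greedy for $Q^{\nu(z)}$. Proposition 3.3 completes the proof. ∎

### B.3. Proof of Theorem 4.4

For a fixed budget $B$, write $F_\sigma(\lambda)=G_\sigma(\lambda)-\lambda B$.

**Lemma B.3.** *Suppose that $v=\min_{\sigma\in\Sigma}G_\sigma$ on $[0,\infty)$ for a finite set Σ of attacks. If $\lambda(B)>0$, then some non-null $\sigma\in\Sigma$ satisfies*

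$$F_\sigma(\lambda(B))=W(B),\qquad F_\sigma(\lambda)>W(B)\quad\text{for all }\lambda>\lambda(B).$$

*Consequently, as $B$ varies, the number of positive values of $\lambda(B)$ is at most the number of non-null attacks in Σ.*

*Proof.* Some σ attains the minimum along a sequence increasing strictly to $\lambda(B)$. By continuity, it also attains the minimum at $\lambda(B)$. Since $\lambda(B)$ is the smallest maximizer, $F_\sigma<W(B)=F_\sigma(\lambda(B))$ along the sequence. Convexity forces $F_\sigma>W(B)$ to the right of $\lambda(B)$. The null attack has nonincreasing $F_\sigma$, so σ is not null.

Since $v(\lambda)-\lambda B\le W(B)$ everywhere, it follows that

$$\lambda(B)=\max\{\lambda:G_\sigma(\lambda)=v(\lambda)\}.$$

The right side depends only on σ, which proves the count. ∎

**Upper bound.** Order the states by decreasing index, and let $X^{(k)}$ consist of the first $k$ states. Let Σ contain the null attack and all pairs $(X^{(k)},z)$ with $1\le k<S$ and $z\notin X^{(k)}$. There are $S(S-1)/2$ such pairs.

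Given $\lambda\ge0$, write $\lambda=\ell(c)$ using Lemma B.1. Since $c\ge\min_s\nu(s)$, the set $\{s:U^c(s)>c\}=\{s:\nu(s)>c\}$ is either empty or one of the $X^{(k)}$ with $k<S$. A minimizer of $U^c$ has value $c-\lambda\le c$, so it lies outside this set. Thus Σ contains an attack that is tight at λ.

It follows that $v=\min_{\sigma\in\Sigma} G_\sigma$. By Lemma B.3, the menu $\{\pi_{\lambda(B)}:B\ge0\}$ has the claimed size.

**Computing $\lambda(B)$.** Lemma B.2 constructs Σ. For $\sigma=(X,z)$, we have $F_\sigma(\lambda)\le\theta$ if and only if some vector $u$ satisfies

$$u(s_1)-\lambda B\le\theta,\qquad u(s)\ge r(s,a)+\gamma\lambda P^0(X|s,a)+\gamma\,\mathbb E_{P^\sigma(\cdot|s,a)}u\quad\text{for all }s,a.$$

These constraints are linear in $(u,\lambda,\theta)$.

Let $I_\sigma(\theta)=\{\lambda\in[0,L]:F_\sigma(\lambda)\le\theta\}$, which is a closed interval, possibly empty. Then $W(B)\le\theta$ exactly when these intervals cover $[0,L]$. Equivalently, some chain of consecutively intersecting intervals joins $0$ to $L$.

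Form a graph on Σ, together with a source and a sink, with the following edge weights:

- source to σ: $F_\sigma(0)$;
- σ to sink: $F_\sigma(L)$;
- σ to σ′: $\min_{\lambda\in[0,L]}\max\{F_\sigma(\lambda),F_{\sigma'}(\lambda)\}$.

Each weight is the value of a linear program. By the covering criterion, $W(B)$ is the minimum over source–sink paths of the largest weight on the path. This is computable in polynomial time.

By Lemma B.3, $\lambda(B)$ is zero or the right endpoint of some $I_\sigma(W(B))$. Compute these candidates by linear programming, evaluate $v=\min_\Sigma G_\sigma$ at each, and keep the smallest maximizer.

The set Σ does not depend on the initial state. So $V^\lambda$ is the pointwise minimum of the optimal value vectors of the MDPs defining $G_\sigma(\lambda)$, for $\sigma\in\Sigma$. This yields $\pi_{\lambda(B)}$.

**Computing the menu.** We use the method of Eisner & Severance (1976). A query at $B$ returns the line $B'\mapsto v(\lambda(B))-\lambda(B)B'$, which supports the convex function $W$ at $B$. Begin with budgets $0$ and $L$, noting that $\lambda(B)=0$ for $B\ge L$.

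Given two neighboring queries with distinct lines, query the budget at which the lines cross. If $W$ equals their common value there, convexity shows that $W$ is their maximum between the two queries. Otherwise we obtain a new value of $\lambda(B)$, and we recurse on both sides. There are $O(S^2)$ queries in total. By Appendix A.2, all have polynomial bit length.

**Lower bound.** Take $\gamma=1/2$ and states $s_1,g_0,\dots,g_n,z_1,\dots,z_n$. State $g_j$ is absorbing with reward $\nu_j/2$, where $\nu_j=1+j/n$. Then $[U^c(g_j)]_c=\min\{\nu_j,c\}$, and $U^c(g_j)\ge1$ for $c\ge1$. All other states will move only to the $g_j$. Put

$$f(c)=\frac1{2n+2}\sum_{j=0}^n\min\{\nu_j,c\}\le\frac34 .$$

Every continuous function φ on $[1,2]$ that is affine between consecutive $\nu_j$ can be written as

$$\phi(c)=\rho+\tfrac12\sum_jq_j\min\{\nu_j,c\},\qquad\sum_jq_j=0.$$

Indeed, $q_1,\dots,q_n$ fix the slopes, and the $j=0$ term is constant on $[1,2]$. This formula extends φ to a bounded Lipschitz function on $[0,\infty)$.

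An action of *type $(\beta,\phi)$* pays $\beta+\rho$ and moves to $g_j$ with probability $1/(n+1)+q_j$. Its value in (4.1) is $\beta+f(c)+\phi(c)$. For $\beta\in(0,1)$, such an action is valid once φ is scaled down sufficiently.

Let ζ interpolate linearly between 0 at the $\nu_j$ with $j$ even and 1 at those with $j$ odd. For a small $\varepsilon>0$, give all actions at $z_i$ the type $\big(1/8,\ \varepsilon(i^2/2-in\zeta)\big)$. For now, give all actions at $s_1$ the type $(1/2,0)$.

For $c\in[1,2]$, the minimum of $U^c$ is attained among the $z_i$, and

$$\ell(c)=c-\tfrac18-f(c)-\varepsilon\min_{i\in[n]}\{i^2/2-in\zeta(c)\}>0 .$$

The minimizer changes whenever $n\zeta(c)\in\{3/2,5/2,\dots,n-1/2\}$. This happens at $N=n(n-1)$ points $c_1,\dots,c_N$, none of which is a $\nu_j$. At each $c_k$, the slope of ℓ jumps up, while the slope of $f$ is locally constant and positive.

The regularized value $v_0$ satisfies $v_0(\ell(c))=1/2+f(c)$, so it has a kink at each $\lambda_k=\ell(c_k)$. It is concave, because all actions are identical and each $v^\pi$ is an infimum of affine functions.

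Finally, give $s_1$ actions $k\in[N]$ of types $\big(1/2,\ \varepsilon'(c_kc-c_k^2/2)\big)$. For small $\varepsilon'$, state $s_1$ is still never a minimizer. No nominal transition enters it, so ℓ is unchanged. Since $\ell^{-1}$ is Lipschitz, $v-v_0$ is $O(\varepsilon')$-Lipschitz. Action $k$ is the only greedy action at $\lambda_k$. As in Appendix B.1, Lemma C.2 shows that every menu has at least $N$ policies. ∎

### B.4. Proof of Theorems 4.5 and 4.6

**Hard instances.** The states are $+,-,\top$, the actions are $+,-$, and $s_1=+$. State $\top$ is absorbing with reward 1. At the last step, the states $\pm$ pay zero. The adversary will always redirect $\top$ to the worse of the other two states. A move to $\top$ thus computes a minimum, while a choice of action computes a maximum.

Write $\lambda=1/4+2t$ and $\eta=1/32$. We build the MDP **backward in time**, by prepending steps of the following kinds. In the table, $0\le w\le\eta$.

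| Step | At $+$: reward; next state | At $-$: reward; next state | New $(\mu,x)$ |
|---|---|---|---|
| Load (when $x=0$) | $\frac12$; $+$ | $\frac14$; $\top$ | $(\mu+\frac12+t,\ -t)$ |
| Fold | $\frac12-2\eta$; the chosen action | $\frac14+2\eta$; $\top$ | $(\mu+\frac12+t,\ \lvert x\rvert-2\eta-t)$ |
| Swap($w$) | $\frac12-2\eta+w$; $-$ | $\frac14+2\eta-w$; $\top$ | $(\mu+\frac12+t,\ w-x-2\eta-t)$ |
| Drain | $\frac14$; $\top$ | $\frac14$; $\top$ | $(\mu+\frac12+2t-\lvert x\rvert,\ 0)$ |
| Mix | $0$; $(+,-,\top)$ w.p. $(\frac58,\frac18,\frac14)$ | $0$; $(+,-,\top)$ w.p. $(\frac18,\frac58,\frac14)$ | $(\mu+\frac{\lambda-\lvert x\rvert}4,\ \frac x2)$ |
| Start | $0$; uniform on $\pm$ | $0$; uniform on $\pm$ | $(\mu,\ 0)$ |

The last column tracks *ideal values* $\widetilde V(\pm)=\mu\pm x$, beginning with $(\mu,x)=(0,0)$ at the last step. These are defined by the Bellman recursion with two changes:

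- The states $\pm$ are never clipped.
- A move to $\top$ is credited with $\lambda+\min\widetilde V(\pm)$, except in a Swap step, where it is credited with $\lambda+\widetilde V(+)$.

The entries follow by substitution.

We use Fold and Swap only in the block Reflect($w$), which prepends Fold and then Swap($w$). The terms in $t$ cancel in the second coordinate, and the block acts as

$$(\mu,x)\mapsto(\mu+1+2t,\ w-|x|).$$

**Lemma B.4.** *For every $\lambda\ge0$, we have $V_h^\lambda(\pm)\le\widetilde V_h(\pm)$. If $|t|\le\eta$, equality holds. In that case there is a tight attack with $X_h=\{\top\}$ for all $h\ge2$, whose target is $z_h=+$ whenever $h$ is a Fold step.*

*Proof.* Clipping can only lower the values of $\pm$. The clipped value of $\top$ is at most $\lambda+V^\lambda_{h+1}(s)$ for either $s\in\{+,-\}$. The inequality follows by backward induction.

Let $|t|\le\eta$, so that $6\eta\le\lambda\le10\eta$. The table shows that $|x|\le\eta$ at every step except Fold steps, where $-3\eta\le x\le0$. Hence $2|x|\le\lambda$ throughout.

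We prove by backward induction that $V_h^\lambda(\pm)=\widetilde V_h(\pm)$ and $V_h^\lambda(\top)\ge\lambda+\min V_h^\lambda(\pm)$. Both claims hold at $h=H$. Suppose they hold at step $h+1$, with ideal values $\mu\pm x$.

The clipping level is then $c=\lambda+\mu-|x|$. The values of $\pm$ are at most $c$, and that of $\top$ is at least $c$. If $h$ is a Swap step, then $h+1$ is a Fold step, where $+$ is a minimizer because $x\le0$. So the ideal recursion is exact at step $h$. Also $V_h^\lambda(\top)=1+c$ and $V_h^\lambda(\pm)\le1/2+c$, and $1/2\ge\lambda$. This completes the induction. The same inequalities show that the stated attack is tight. ∎

*Proof of Theorem 4.5.* The threshold $\lambda(B)$ has polynomial bit length, and backward induction evaluates $v$ there. So the problem is in NP.

For hardness, we reduce from PARTITION (Karp, 1972). Given positive integers $m_1,\dots,m_n$ with sum $M$, this problem asks whether $\sum_ib_im_i=0$ for some $b\in\{\pm1\}^n$. Put

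$$w_i=\eta2^{-i},\qquad w_i'=w_i+\eta2^{-n}m_i/M .$$

In both sequences, each term is at most η and exceeds the sum of the later terms. Prepend, in this order,

$$\text{Load},\ \text{Reflect}(w_1),\dots,\text{Reflect}(w_n),\ \text{Drain},\ \text{Load},\ \text{Reflect}(w'_1),\dots,\text{Reflect}(w'_n),\ \text{Drain}.$$

The resulting MDP is deterministic and has $H=4n+5$.

Let $y_0=y_0'=-t$, $y_i=w_i-|y_{i-1}|$ and $y_i'=w_i'-|y_{i-1}'|$. The first half of the construction adds $n+1+(2n+3)t-|y_n|$ to μ. The second half adds the same with $y_n'$ in place of $y_n$. Set $B=2n+3$ and $\theta=2n+2-B/4$. Lemma B.4 gives

$$v(\lambda)-\lambda B\le\theta-|y_n|-|y'_n|\qquad\text{for all }\lambda\ge0,$$

with equality when $|t|\le\eta$.

By Lemma C.1(a), both $y_n$ and $y_n'$ vanish exactly when

$$t=\sum_ib_iw_i=\sum_ib_i'w_i'\qquad\text{for some }b,b'\in\{\pm1\}^n.\tag{B.1}$$

Any such $t$ has $|t|\le\eta$. Hence $W(B)\ge\theta$ if and only if (B.1) has a solution.

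If $b\ne b'$, then $\sum_i b_iw_i$ and $\sum_i b_i'w_i$ differ by at least $2^{1-n}\eta$. On the other hand, $|\sum_i b_i'(w_i'-w_i)|\le2^{-n}\eta$. So (B.1) forces $b=b'$, and it then reduces to $\sum_ib_im_i=0$. This proves NP-hardness.

A maximizer of (3.2) determines $W(B)$ by backward induction, which gives the last claim. ∎

*Proof of Theorem 4.6.* Prepend Load. Then, for rounds $i=1,\dots,n$, prepend Mix followed by Reflect($\eta4^{-i}$). Finally, prepend Start. This gives $H=3n+3$.

Let $x_i$ be the value of $x$ after round $i$, with $x_0=-t$. Then $x_i=\eta4^{-i}-|x_{i-1}|/2$. So $y_i=2^ix_i$ satisfies $y_i=\eta2^{-i}-|y_{i-1}|$. The ideal initial value is

$$\tilde v(\lambda)=(\text{an affine function of }\lambda)-\frac14\sum_{i=0}^{n-1}2^{-i}|y_i| .$$

By Lemma C.1(b), $\tilde v$ is concave. It has $2^n-1$ kinks, all with $|t|<\eta$ and spaced $2^{1-n}\eta$ apart in $t$. By Lemma B.4, $v\le\tilde v$ everywhere, with equality near each kink.

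At a kink, choose $B$ strictly between the two one-sided slopes. Then $B>0$, because $v$ is nondecreasing. The kink is the unique maximizer of $\tilde v(\lambda)-\lambda B$, and hence of (3.2). By Proposition 3.3, a menu must contain a λ-optimal policy for each kink.

It remains to show that one policy serves at most two kinks. In forward time, a round consists of Swap, Fold and Mix. Consider histories in which every round proceeds as follows:

1. At the Swap step, the state is $-$.
2. At the Fold step, the state is $+$, and the agent chooses an action $a$.
3. At the Mix step, the state is $a$.

Given a policy, fix one such history whose actions have positive probability under the policy. For every $|t|\le\eta$, this history has positive probability against the attack of Lemma B.4. Indeed, Start and Mix lead to $-$ with probability at least $1/8$, and the move from $-$ in a Swap step is redirected to $+$.

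The Fold action $a$ of round $i$ is greedy only if $a\,y_{i-1}\ge0$. By Proposition 3.2(c) and Lemma C.1(b), the values $t\in[-\eta,\eta]$ at which the policy is λ-optimal lie in an interval of length $2^{1-n}\eta$. Such an interval contains at most two kinks. Every menu therefore has at least $\lceil(2^n-1)/2\rceil=2^{n-1}$ policies. ∎

## C. Auxiliary Lemmas

**Lemma C.1** (Folding). *Let $y_0=\pm t$ and $y_i=\pm(|y_{i-1}|-w_i)$ for $i\in[n]$, with any fixed choice of signs. Suppose that $w_i>\sum_{j>i}w_j$ for every $i$.*

*(a) We have $y_n=0$ if and only if $t=\sum_ib_iw_i$ for some $b\in\{\pm1\}^n$.*

*(b) Let $w_i=\eta2^{-i}$ with $\eta>0$. Prescribing weak signs for $y_0,\dots,y_{n-1}$ confines $t\in[-\eta,\eta]$ to an interval of length $2^{1-n}\eta$. Moreover, $\Psi(t)=\sum_{i=0}^{n-1}2^{-i}|y_i|$ is convex on $\mathbb R$, and its kinks are the $2^n-1$ multiples of $2^{1-n}\eta$ in $(-\eta,\eta)$.*

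*Proof.* Put $e_0=t$, $b_i=\operatorname{sign}(e_{i-1})$ and $e_i=e_{i-1}-b_iw_i$, with $\operatorname{sign}(0)=1$. By induction, $|e_i|=|y_i|$.

(a) If $e_n=0$, then $t=\sum_i b_iw_i$. Conversely, a signed sum of $w_i,\dots,w_n$ has the sign of its first term. So when $t$ is a signed sum, the recursion removes its terms one at a time.

(b) For $|t|\le\eta$, induction gives $|y_n|\le\eta2^{-n}$. Under prescribed signs, $y_n$ is a fixed affine function of $t$ with slope $\pm1$. This proves the first claim.

The recursion for $e_i$ is bisection. The vector $b$ is therefore constant on each of the $2^n$ open intervals into which the stated points cut $\mathbb R$, and $\sum_ib_i2^{-i}$ increases strictly from each interval to the next. On these intervals $\Psi'=2\sum_{i=1}^nb_i2^{-i}$, which proves the second claim. ∎

**Lemma C.2.** *Let $v_0$ be concave and nondecreasing on $[0,\infty)$, and suppose its slope drops by $\Delta>0$ at $\lambda_0>0$. If $v-v_0$ is Lipschitz with constant less than $\Delta/2$, then $\lambda_0$ is the unique maximizer of $v(\lambda)-\lambda B$ for some $B>0$.*

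*Proof.* Let $B$ be the average of the one-sided slopes of $v_0$ at $\lambda_0$. By concavity,

$$v_0(\lambda)-\lambda B\le v_0(\lambda_0)-\lambda_0B-\tfrac\Delta2|\lambda-\lambda_0|.$$

For $\lambda\ne\lambda_0$, the change in $v-v_0$ is smaller than $\frac\Delta2|\lambda-\lambda_0|$. ∎

**Lemma C.3** (Tsitsiklis, 1994, special case of Theorem 3). *Let $\mathcal T$ be a sup-norm contraction on $\mathbb R^d$, and let*

$$q_{k+1}(i)=(1-\alpha_k(i))\,q_k(i)+\alpha_k(i)\big((\mathcal Tq_k)(i)+\xi_k(i)\big).$$

*Suppose that $q_k$ and $\alpha_k(i)\in[0,1]$ are adapted to a filtration, and that $\xi_k(i)$ is a uniformly bounded martingale difference sequence. Suppose also that, almost surely and for every $i$, $\sum_k\alpha_k(i)=\infty$ and $\sum_k\alpha_k(i)^2$ is bounded by a deterministic constant. Then $q_k$ converges almost surely to the fixed point of $\mathcal T$.*
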